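# Critically damped Polyak stepsizes without a spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caporali, Altschuler and Hanin proved that gradient descent with critically damped Polyak (CDP) stepsizes approaches a manifold of minima while descending the sharpness $\lambda_1$ along it. Their theorem requires a simple top Hessian eigenvalue and an initialization aligned with its eigenvector. We analyze CDP without these hypotheses and without adding noise to the iterates. The loss decays at their rate, with a matching lower bound, for every Hessian spectrum. For fixed damping $\kappa$ and almost every initialization, the projected iterates eventually take subgradient steps on $\log\lambda_1$ with error $O(\log\kappa/\kappa)$. This holds under a cluster condition that allows any multiplicity and is satisfied near every minimum. With no spectral condition, there is a threshold in the growth of the damping. Slightly randomized damping $\kappa_k\gg\log\log k$ drives the iterates to the critical set of the sharpness. On one smooth loss in $\mathbb R^4$, every schedule with $\kappa_k=o(\log\log k)$ cycles forever from a set of positive measure.

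## 1. Introduction

An overparameterized loss $\mathcal L$ typically vanishes on a whole manifold $\mathcal M$, and the stepsizes of gradient descent determine which part of $\mathcal M$ is reached. To favor minima where the top Hessian eigenvalue $\lambda_1$ is small, Caporali, Altschuler and Hanin [CAH26] proposed the CDP iteration

$$
\theta_{k+1}=F_{\kappa_k}(\theta_k),\qquad F_\kappa(\theta)=\theta-\eta\nabla\mathcal L(\theta),\qquad \eta=4e^{-\kappa\mathcal L(\theta)}\frac{\mathcal L(\theta)}{\|\nabla\mathcal L(\theta)\|^2},
$$

with constant damping $\kappa_k\equiv\kappa$. Write $\theta_k=p_k+n_k$, where $p_k$ is the nearest point of $\mathcal M$. Their main result [CAH26, Theorem 3.2] states that, for large $\kappa$, bounded trajectories started near $\mathcal M$ satisfy

$$
\|n_k\|=O(k^{-1/2}),\qquad p_{k+1}=p_k-\|n_k\|^2\nabla^{\mathcal M}\log\lambda_1(p_k)+O(k^{-3/2}). \tag{1}
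$$

It assumes that $\lambda_1$ is simple on $\mathcal M$ and that $n_0$ is correlated with the top eigenvector.

Simplicity is a serious restriction, because lowering $\lambda_1$ tends to make it collide with $\lambda_2$. Minimizers of a largest eigenvalue are commonly points where it is multiple and nondifferentiable [LO96]. This paper describes CDP in the presence of such collisions.

**Theorem 1.1 (Informal).** *Let $\mathcal L$ be smooth, with positive definite Hessian normal to $\mathcal M$. Consider bounded trajectories started near $\mathcal M$, with sufficiently large damping.*

1. *For fixed $\kappa$, every trajectory satisfies*
$$
\|n_k\|^2\asymp\frac1{\|n_0\|^{-2}+\kappa k},\qquad p_{k+1}=p_k-h_k\zeta_k+O(k^{-3/2}),
$$
*where $h_k\asymp\|n_k\|^2$ and $\zeta_k$ is a subgradient of $\log\lambda_1$ up to an error $\varepsilon_k$.*
2. *For fixed $\kappa$ and almost every initialization, $\limsup\varepsilon_k=O(\log\kappa/\kappa)$ if the leading eigenvalues form a cluster, within which they may cross freely. With no spectral condition, almost every trajectory that converges has a critical point of $\lambda_1$ as its limit.*
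3. *Suppose the damping is slightly randomized and $\log\log k\ll\kappa_k\lesssim\log k$. Then, with no spectral condition, all limit points of almost every trajectory are critical points of $\lambda_1$. This can fail for every schedule with $\kappa_k=o(\log\log k)$.*

The formal statements are in Section 3. Three features deserve comment.

- *Only the stepsize is used.* Every update is a multiple of the exact gradient. In part 3 the only randomness after initialization is in the scalar $\kappa_k$.
- *Exceptional initializations.* A switching example in [CAH26, Appendix B] stays on a lower eigenvalue because it starts in an invariant hyperplane. A null set must therefore be excluded. The failure in part 3 occurs on a set of positive measure.
- *Boundedness.* We also show that, in a compact sublevel set of the sharpness, boundedness holds with probability tending to one and need not be assumed.

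### 1.1. An example

Let $\mathcal L(U,V)=\frac12\|UV-I\|_F^2$ for $N\times N$ matrices with $N\ge2$. On $\mathcal M=\{V=U^{-1}\}$ the nonzero Hessian eigenvalues are $\sigma_i^2+\sigma_j^{-2}$, where the $\sigma_i$ are the singular values of $U$. Thus $\lambda_1=\sigma_{\max}^2+\sigma_{\min}^{-2}$ has compact sublevel sets. It attains its minimum $2$ exactly at orthogonal $U$, and there its multiplicity is $N^2$. So (1) applies near none of the flattest minima.

Replacing each $\sigma_i$ by $\sigma_i^{1-t}$ makes $\lambda_1$ a convex function of $t\in[0,1]$ that ends at $2$. Hence there are no other critical points. Start CDP uniformly in a small ball around any minimum, with the damping of part 3. By Theorems 3.5 and 3.6, $\mathcal L(\theta_k)\to0$ and $\lambda_1(p_k)\to2$ with probability tending to one as the ball shrinks.

**Outline.** Section 2 discusses earlier work, Section 3 states the results, and Section 4 explains the main ideas. The proofs are in Appendices A–F.

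## 2. Prior Work

*CDP.* The closest work is [CAH26]. We use its tubular coordinates and its observation that the frozen normal update preserves length and increases the Rayleigh quotient. For a flat quadratic model, its Appendix B derives a one-step subgradient formula at multiple eigenvalues, assuming alignment at that step. It does not control alignment through repeated crossings, which is our main task.

*Sharpness reduction with a simple top eigenvalue.* The analyses of normalized gradient descent [ALP22], of full-batch sharpness-aware minimization [WML23], and of large constant stepsizes [DNL23, Gan26, MV26] assume a separated top eigenvalue. Josz [Jos26] treats normalized gradient descent on nonsmooth objectives by means of an auxiliary Lyapunov function.

*Several eigenvalues at the edge of stability.* The central flow [CDT+25] models this situation heuristically. Berthier [Ber26] derives it by a formal multiscale expansion. Neither derivation is a convergence proof.

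*Avoidance of unstable sets.* Random initialization avoids strict saddles [LSJR16]. For large steps, such arguments need preimages of null sets to be null [MB25, CG25], and Lemma A.3 is a statement of this kind. Avoidance alone does not suffice here, since a slowly varying system can follow an unstable branch for a long time [Bae91]. We bound this delay using invariant cones and itinerary counting, two standard tools of hyperbolic dynamics [KH95].

*Nonsmooth optimization.* The final descent argument uses the Moreau envelope as in Davis and Drusvyatskiy [DD19], and noncritical levels as in [BHS05]. Sard theorems for maximum functions appear in [BDDR16]. We prove the special case that we need.

## 3. Main results

**Definition 3.1.** A function $\mathcal L:\mathbb R^d\to[0,\infty)$ is a *Morse–Bott loss* if it is $C^4$, its zero set $\mathcal M$ is a smooth submanifold of codimension $m\ge1$, and $H(p)=\nabla^2\mathcal L(p)$ is positive definite on the normal space $N_p\mathcal M$ for each $p\in\mathcal M$.

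Let $\lambda_1\ge\dots\ge\lambda_m$ be the positive eigenvalues of $H$, and set $\lambda_{m+1}=0$. A point of $\mathcal M$ is *critical* if $\lambda_1$ has no negative one-sided directional derivative along $\mathcal M$ there. This is the same as Clarke criticality.

Near $\mathcal M$, write $\theta=p+n$ with $n\in N_p\mathcal M$, and put $s=\|n\|$ and $u=n/s$. Define

$$
R=\langle u,H(p)u\rangle,\qquad \varepsilon=\lambda_1(p)-R,\qquad \zeta=\frac{\Pi_{T_p\mathcal M}\nabla^3\mathcal L(p)[u,u]}{R},\qquad h=\frac{s^2R^2}{\|H(p)u\|^2}.
$$

If $\lambda_1(p)$ is simple with eigenvector $u$, then $\varepsilon=0$, $h=s^2$ and $\zeta=\nabla^{\mathcal M}\log\lambda_1(p)$.

Fix a Morse–Bott loss, a compact set $K\subset\mathcal M$, and a compact neighborhood $K_+$ of $K$ in $\mathcal M$. A schedule is *admissible* if

$$
\kappa_\star\le\kappa_k\le\bar\kappa\log(e+k)\quad\text{for all }k,
$$

where $\bar\kappa$ is any constant and $\kappa_\star$ comes from the next theorem.

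**Theorem 3.3 (Every trajectory).** *There are $\kappa_\star\ge3$ and $C$, depending only on $\mathcal L,K,K_+$, and for each $\bar\kappa$ a radius $\rho>0$, with the following property. If the schedule is admissible, $0<s_0\le\rho$ and $p_0,\dots,p_k\in K$, then $\theta_{k+1}$ has tubular coordinates and*

$$
\frac{C^{-1}}{s_0^{-2}+\sum_{i<k}\kappa_i}\le h_k\le s_k^2\le\frac{C}{s_0^{-2}+\sum_{i<k}\kappa_i},\qquad \|p_{k+1}-p_k+h_k\zeta_k\|\le Cs_k^3. \tag{2}
$$

*Moreover, for all $q\in K_+$,*

$$
\log\lambda_1(q)\ge\log\lambda_1(p_k)+\langle\zeta_k,q-p_k\rangle-C\|q-p_k\|^2-C\varepsilon_k. \tag{3}
$$

Call a trajectory *localized* if $0<s_0\le\rho$ and $p_k\in K$ for all $k$. A property holds for *almost every localized trajectory* if the initial points of the localized trajectories that violate it form a Lebesgue null set. By (3), what remains is to bound $\varepsilon_k$.

**Definition 3.2.** A compact set $K'\subset\mathcal M$ satisfies the *cluster condition* if, for some $j\in\{1,\dots,m\}$,

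$$
\lambda_j>\lambda_{j+1}\quad\text{and}\quad\lambda_1-\lambda_j<\lambda_m\qquad\text{on }K'.
$$

The hypothesis of [CAH26] is the case $j=1$. The condition holds near every $p\in\mathcal M$, with $j$ the multiplicity of $\lambda_1(p)$.

**Theorem 3.4 (Fixed damping).** *There is a countable set $\mathcal E$, empty if $\mathcal L\in C^\infty$, such that the following holds for each fixed $\kappa\ge\kappa_\star$ outside $\mathcal E$. Let $K'\subseteq K$ satisfy the cluster condition. For almost every localized trajectory:*

1. *If $p_k\in K'$ for all large $k$, then $\limsup\varepsilon_k\le C'\log\kappa/\kappa$, where $C'$ is independent of $\kappa$ and of the trajectory.*
2. *If $\lambda_1$ is simple at every limit point, then (1) holds, with constants depending on the trajectory.*
3. *If $\theta_k$ converges, then $\varepsilon_k\to0$ and the limit is critical.*

**Theorem 3.5 (Increasing damping).** *Suppose the schedule is admissible and one of the following holds.*

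- *(a) $\kappa_k=\ell_k+\xi_k$, where $\ell_k$ is deterministic, $\ell_k/\log\log k\to\infty$, and the $\xi_k$ are independent and uniform on $[0,1]$.*
- *(b) $\kappa_k\to\infty$ is deterministic, $\mathcal L\in C^\infty$, and $K$ satisfies the cluster condition.*

*Then $\varepsilon_k\to0$ for almost every localized trajectory, almost surely in case (a).*

**Theorem 3.6 (Limit points and localization).** *Let $\mathcal L\in C^\infty$.*

1. *For each $\delta>0$ there is $\bar\varepsilon>0$, independent of the admissible schedule, such that every localized trajectory with $\limsup\varepsilon_k\le\bar\varepsilon$ has all its limit points within $\delta$ of the critical set. If $\varepsilon_k\to0$, then all limit points are critical and $\lambda_1(p_k)$ converges.*
2. *Let $K$ be a compact connected component of $\{\lambda_1\le\Lambda\}$, and let $p_\circ\in K$ satisfy $\lambda_1(p_\circ)<\Lambda$. Use the schedule of Theorem 3.5(a) or, if $K$ satisfies the cluster condition, a sufficiently large fixed $\kappa$. Draw $\theta_0$ uniformly from the ball of radius $\sigma$ around $p_\circ$, independently of the schedule. Then the trajectory is localized with probability tending to $1$ as $\sigma\to0$.*

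**Theorem 3.7 (Perpetual cycling).** *There are a $C^\infty$ Morse–Bott loss on $\mathbb R^4$ with $m=2$ and $\lambda_1\le2\lambda_2$, a compact $K\subset\mathcal M$, and $c>0$, with the following property. For every admissible schedule with $\kappa_k=o(\log\log k)$ there is a nonempty open set, accumulating at $\mathcal M$, from almost every point of which:*

- *the trajectory is localized and $\limsup\varepsilon_k\ge c$;*
- *its limit set is a circle that contains noncritical points.*

Two remarks delimit these results.

- *Sharpness of the hypotheses.* The loss in Theorem 3.7 satisfies $\lambda_1-\lambda_2\le\lambda_m$. So the second inequality of the cluster condition cannot even be made nonstrict. The same loss shows that $\log\log k$ in Theorem 3.5(a) cannot be replaced by a function of smaller order.
- *What remains open.* For fixed $\kappa$, we do not know whether the cluster condition forces $\varepsilon_k\to0$ for almost every trajectory. Nor do we know whether the randomization in Theorem 3.5(a) is needed. We prove that limit points are critical, not that they are local minima.

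## 4. Proof outline

The direction $u_k$ performs fast ascent on the Rayleigh quotient $R$, while $p_k$ performs slow descent on it. With $r=\|Hu-Ru\|$, one step gives $R^+\ge R+cr^2-Cs^2$, whatever the spectrum. The cubic terms of the loss cancel over two steps up to an error controlled by $r$, and the increase of $R$ pays for that error. This proves Theorem 3.3.

The difficulty is that $R_k$ can stall below $\lambda_1$. An eigendirection that has been contracted for a long time needs a long time to grow back after it becomes the top one. We compare these two times by a volume argument.

Suppose a trajectory stalls, with $\varepsilon$ at least of order $\omega$, from step $k$ to step $Bk$. Then $\theta_{2k}$ lies in a slab of thickness about $e^{-\omega Bk}$. Under the cluster condition, the first $2k$ steps contract the relevant directions by a factor of at most $e^{Ck}$. So for $B$ a large multiple of $1/\omega$, the initial points that stall have summable measure, and almost every trajectory stalls only finitely often.

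Such a window has many steps, but $p_k$ moves only by

$$
\sum_{i=k}^{Bk}s_i^2\asymp\frac{\log B}{\kappa}.
$$

Balancing this against $\omega$ gives the error $\log\kappa/\kappa$.

Without the cluster condition, an eigenvalue can equal $\lambda_1/2$. Its multiplier $1-2\lambda_i/\lambda_1$ then vanishes to leading order, and $k$ steps can contract by $e^{ck\log k}$. Random damping ensures that nothing worse happens. Now $B\asymp\log k$ is needed, and the displacement in a window is of order $\log\log k/\kappa_k$. This is the source of the threshold. The counterexample passes through such a resonance on every circuit.

## References

- [ALP22] S. Arora, Z. Li, A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. ICML, 2022.
- [Bae91] C. Baesens. Slow sweep through a period-doubling cascade: delayed bifurcations and renormalisation. *Physica D* 53, 1991.
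- [BDDR16] L. Barbet, M. Dambrine, A. Daniilidis, L. Rifford. Sard theorems for Lipschitz functions and applications in optimization. *Israel J. Math.* 212, 2016.
- [Ber26] R. Berthier. The multiple timescales of gradient descent on the edge of stability: a perturbative derivation of the central flow. arXiv:2609.01034.
- [BHS05] M. Benaïm, J. Hofbauer, S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.* 44, 2005.
- [CAH26] F. Caporali, J. M. Altschuler, B. Hanin. A new algorithmic approach for finding flat minima: critically damped Polyak stepsizes. arXiv:2611.26475.
- [CDT+25] J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. D. Lee. Understanding optimization in deep learning with central flows. ICLR, 2025.
- [CG25] A. Crăciun, D. Ghoshdastidar. Non-singularity of the gradient descent map for neural networks with piecewise analytic activations. arXiv:2510.24466.
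- [DD19] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29, 2019.
- [DNL23] A. Damian, E. Nichani, J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR, 2023.
- [Gan26] E. Gan. A bifurcation theory framework for gradient descent on the edge of stability. arXiv:2606.15551.
- [Jos26] C. Josz. Implicit regularization of normalized gradient descent. arXiv:2602.08177.
- [KH95] A. Katok, B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems.* Cambridge, 1995.
- [LO96] A. S. Lewis, M. L. Overton. Eigenvalue optimization. *Acta Numerica* 5, 1996.
- [LSJR16] J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT, 2016.
- [MB25] A.-A. Musat, N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804.
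- [MV26] L. E. MacDonald, R. Vidal. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380.
- [WML23] K. Wen, T. Ma, Z. Li. How does sharpness-aware minimization minimize sharpness? ICLR, 2023.

## Appendix A. Estimates for every trajectory

Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\mathcal L,K,K_+$ unless stated otherwise. In particular, they do not depend on the damping. A superscript $+$ denotes one update. For a small $s_\star>0$, let

$$
\mathcal T_\kappa=\{p+su:\ p\in K_+,\ 0<s\le s_\star,\ \kappa s\le2\}.
$$

With $H=H(p)$, put

$$
r=\|Hu-Ru\|,\qquad \beta=\frac{2R}{\|Hu\|^2}=\frac{2R}{R^2+r^2},\qquad Q=u-\beta Hu.
$$

The number $2/\beta$ is a weighted average of the eigenvalues on which $u$ is supported. Direct computation gives

$$
\|Q\|=1,\qquad\langle Q,Hu\rangle=-R,\qquad\|Q+u\|=2r/\|Hu\|. \tag{A.1}
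$$

### A.1. One step

**Lemma A.1.** *There is a Lipschitz function $b(p,u)$, odd in $u$, such that on $\mathcal T_\kappa$*

$$
\eta=\beta+O(s),\qquad p^+=p-h\zeta+O(s^3),\qquad u^+=Q+O(s), \tag{A.2}
$$

$$
\log(s^+/s)=s\,b(p,u)-\tfrac12\kappa s^2\beta R^2+O(s^2), \tag{A.3}
$$

$$
R^+\ge R+cr^2-Cs^2. \tag{A.4}
$$

*Proof.* Let $T=\nabla^3\mathcal L(p)$. Taylor expansion gives

$$
\mathcal L=\tfrac12s^2R+\tfrac16s^3T[u,u,u]+O(s^4),\qquad \nabla\mathcal L=sHu+\tfrac12s^2T[u,u]+O(s^3).
$$

Since $\kappa s\le2$, it follows that $\eta=\beta+sb_1-\frac12\kappa s^2\beta R+O(s^2)$, with $b_1$ Lipschitz and odd in $u$. Hence

$$
\theta^+-p=sQ+s^2b_2+\tfrac12\kappa s^3\beta R\,Hu+O(s^3),\qquad b_2=-b_1Hu-\tfrac12\beta T[u,u],
$$

and $b_2$ is even in $u$. The tangential part of $\theta^+-p$ is $-h\zeta+O(s^3)$.

The nearest-point projection sends $p$ plus the normal part back to $p$. Its derivative is $\Pi_{T_p\mathcal M}+O(s)$ within distance $O(s)$ of $p$. So $p^+-p$ and $n^+$ equal the tangential and normal parts up to $O(s^3)$. This proves (A.2). Taking norms and using (A.1) proves (A.3) with $b=\langle Q,b_2\rangle$.

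By (A.1), $\langle Q,HQ\rangle-R=\langle Q+u,H(Q+u)\rangle\ge cr^2$. Since $u^+$ and $Q$ are unit vectors and $p^+-p=O(s^2)$,

$$
R^+-\langle Q,HQ\rangle=\langle u^+-Q,(H-R)(u^++Q)\rangle+O(s^2)=O(sr+s^2).
$$

Young's inequality now gives (A.4). ∎

### A.2. Proof of Theorem 3.3

Let $\Phi=\log s+\frac12s\,b(p,u)$. Since $u^+=-u+O(r+s)$ and $b$ is odd, (A.3) gives

$$
\Phi^+-\Phi+\tfrac12\kappa s^2\beta R^2=\tfrac12(sb+s^+b^+)+O(s^2)=O(sr+s^2).
$$

By (A.4), the absolute value of this expression is at most $C_0(R^+-R)+Cs^2$ for a constant $C_0$. Take $\kappa_\star$ large and $\kappa\ge\kappa_\star$. Then $\Phi-C_0R$ decreases in one step by at least $c\kappa s^2$, and $\Phi+C_0R$ decreases by at most $C\kappa s^2$.

Both $X=e^{-2(\Phi-C_0R)}$ and $Y=e^{-2(\Phi+C_0R)}$ are comparable to $s^{-2}$. Therefore $X^+\ge X+c\kappa$ and $Y^+\le Y+C\kappa$. Summing gives

$$
s_k^{-2}\asymp s_0^{-2}+\sum_{i<k}\kappa_i,
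$$

provided $\theta_i\in\mathcal T_{\kappa_i}$ for all $i<k$. In particular, $s_k^2\le C/(\rho^{-2}+k)$. For $\rho$ small in terms of $\bar\kappa$, this implies

$$
s_k\le s_\star/2,\qquad \bar\kappa\log(e+k)\,s_k\le1.
$$

So the proviso holds by induction. Together with $cs^2\le h\le s^2$ and (A.2), this proves (2).

For $q\in K_+$, the component of $q-p$ normal to $\mathcal M$ at $p$ is $O(\|q-p\|^2)$. Hence

$$
\lambda_1(q)\ge\langle u,H(q)u\rangle\ge R\bigl(1+\langle\zeta,q-p\rangle\bigr)-C\|q-p\|^2.
$$

Take logarithms and use $\log R\ge\log\lambda_1(p)-C\varepsilon$. This gives (3) for $q$ near $p$, and enlarging $C$ gives it for all $q\in K_+$. ∎

For a localized trajectory and $B\ge2$, (2) yields

$$
\sum_kh_k=\infty,\qquad \sum_{i=k}^{Bk}s_i^2\le\frac{C\log B}{\underline\kappa_k},\quad\text{where }\ \underline\kappa_k=\inf_{i\ge k}\frac1i\sum_{l<i}\kappa_l. \tag{A.5}
$$

The second bound also holds for any trajectory stopped before it leaves $K$.

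### A.3. The derivative of the update

**Lemma A.2.** *On $\mathcal T_\kappa$,*

$$
DF_\kappa=D(p,u)+O(s),\qquad\|D^2F_\kappa\|\le C/s,\qquad\|\nabla\eta\|\le C(r+s)/s,
$$

*where, with $w=Hu/\|Hu\|$,*

$$
D(p,u)=(I-2ww^T)W,\qquad W=I-\beta H+2ww^T.
$$

*Moreover, $Wu=u$.*

*Proof.* Put $x=\kappa\mathcal L$ and $\hat w=\nabla\mathcal L/\|\nabla\mathcal L\|$. Differentiation gives

$$
\|\nabla\mathcal L\|\nabla\eta=\bigl(4e^{-x}(1-x)I-2\eta\nabla^2\mathcal L\bigr)\hat w,\qquad DF_\kappa=I-\eta\nabla^2\mathcal L-\hat w\bigl(\|\nabla\mathcal L\|\nabla\eta\bigr)^T. \tag{A.6}
$$

Here $x=O(s)$, $\hat w=w+O(s)$ and $\eta=\beta+O(s)$, which gives the formula for $D$. The quantities $x,\eta,\hat w,\nabla^2\mathcal L$ are bounded and have derivatives $O(1/s)$, which bounds $D^2F_\kappa$.

The first expression in (A.6) equals $2H(Q+u)/\|Hu\|+O(s)=O(r+s)$, and $\|\nabla\mathcal L\|\asymp s$. This bounds $\nabla\eta$. Finally, $2ww^Tu=\beta Hu$, so $Wu=u$. ∎

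Let $J_\kappa=\det DF_\kappa$, and let $\mathcal E$ be the set of $\kappa$ for which $\{J_\kappa=0\}\cap\mathcal T_\kappa$ has positive measure. If $\kappa\notin\mathcal E$, the inverse function theorem shows that null sets have null preimages under $F_\kappa|_{\mathcal T_\kappa}$.

**Lemma A.3.** *For $p\in K_+$ and $0<s\le s_\star$, the Jacobian $J_\kappa(\theta)$ is a nonzero entire function $J(x)$ of $x=\kappa\mathcal L(\theta)$, and*

$$
\bigl|\{x\in[0,1]:|J(x)|\le t\}\bigr|\le Ct^c. \tag{A.7}
$$

*The set $\mathcal E$ is countable. If $\mathcal L\in C^\infty$ and $s_\star$ is small enough, it is empty.*

*Proof.* By (A.6), $J(x)=\det(I-e^{-x}(M_0+xM_1))$ with $\|M_0\|,\|M_1\|\le C$. So there is a fixed real $x_0\ge1$ with $|J(x_0)|\ge1/2$, and $|J|\le C$ on the complex disc $|x-x_0|\le8x_0$.

By Jensen's formula, $J$ has a bounded number of zeros $z_i$ with $|z_i-x_0|\le4x_0$. The quotient $J/\prod(x-z_i)$ has no zeros in that disc. Its modulus is bounded above by the maximum principle and bounded below at $x_0$. Harnack's inequality, applied to its log-modulus, gives $|J(x)|\ge c\prod|x-z_i|$ on $[0,1]$. This proves (A.7).

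If $\mathcal E$ were uncountable, a bounded sequence of distinct values of $\kappa$ would have singular sets of measure bounded below. These sets lie in a common bounded set, so some $\theta$ would belong to infinitely many of them. This is impossible for a nonzero entire function.

Now let $\mathcal L\in C^\infty$, and consider $y\mapsto J_\kappa(p+sy)$ near the unit sphere of $N_p\mathcal M$. By (A.6), as $s\to0$ it converges with all derivatives to $\det D(p,y/\|y\|)$, uniformly for $p\in K_+$ and $\kappa s\le2$. The limit is real analytic on $N_p\mathcal M\setminus\{0\}$. At either sign of an eigenvector for $\lambda_m$, its modulus is $\prod_{i<m}(2\lambda_i/\lambda_m-1)\ge1$. It therefore vanishes to infinite order nowhere.

By compactness, the same holds for $J_\kappa$ on normal fibers when $s$ is small. The zero set of such a function lies in a countable union of hypersurfaces, so it is null. ∎

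## Appendix B. Stalled windows

A large constant $A$ is chosen in the proof of Lemma B.1. Let $\omega>0$ be small, and let $k\ge1/\omega$ and $B\ge4$ be integers. A trajectory is *$(\omega,B)$-stalled at $k$* if $\varepsilon_k\ge A\omega$ and, for all $k\le i\le Bk$,

$$
p_i\in K,\qquad 0<s_i\le\omega^2,\qquad\kappa_is_i\le1,\qquad\|p_i-p_k\|\le\omega,\qquad|R_i-R_k|\le\omega.
$$

Fix an $\omega$-net of $K\times[\min_K\lambda_m,\max_K\lambda_1]$ with at most $C\omega^{-d-1}\le Ck^{d+1}$ points. The *label* of a stalled trajectory is the first net point $(\bar p,\bar R)$ within $\omega$ of $(p_k,R_k)$.

**Lemma B.1 (Stalled trajectories lie in thin slabs).** *Fix the schedule, and put $t=(1+\omega)^{-(B-3)k}$. For each label that occurs there is a nonzero spectral projector $P$ of $H(\bar p)$, involving only eigenvalues greater than $\bar R$, with the following property. Any two stalled trajectories with that label satisfy*

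$$
\|Pz\|\le\|(I-P)z\|+t,\qquad z=\theta'_{2k}-\theta_{2k}. \tag{B.1}
$$

*Proof.* Put $\bar H=H(\bar p)$ and $G=I-2\bar H/\bar R$. The constants in Steps 1 and 2 do not depend on $A$.

*Step 1: the direction is nearly an eigenvector.* For $k\le i<Bk$, (A.4) gives $r_i^2\le C\omega$. Hence $\beta_i=2/\bar R+O(\omega)$ and $u_{i+1}=Gu_i+O(\omega)$.

Let $v$ be a unit eigenvector of $\bar H$ with eigenvalue $\lambda>0$. Put $g=|1-2\lambda/\bar R|$ and $y_i=|\langle u_i,v\rangle|\le1$, so that $|y_{i+1}-gy_i|\le C\omega$. Fix $2k\le i\le(B-1)k$. Iterate over the preceding $k$ steps if $g<1$, and over the following $k$ steps if $g>1$. In both cases

$$
|1-g|\,y_i\le|1-g|\min(g,1/g)^k+C\omega\le1/k+C\omega\le C\omega.
$$

Now $|1-g|=(2/\bar R)\min(\lambda,|\lambda-\bar R|)\ge c|\lambda-\bar R|$. Also, the component of $u_i$ in $T_{\bar p}\mathcal M$ is $O(\omega)$. Consequently

$$
\|(\bar H-\bar R)u_i\|\le C\omega,\qquad r_i\le C\omega\qquad(2k\le i\le(B-1)k). \tag{B.2}
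$$

*Step 2: differences evolve almost linearly.* Take $i$ in this range, omit it from the notation, and let $z=\theta'-\theta$. We claim that

$$
s|\eta'-\eta|\le C\omega\|z\|. \tag{B.3}
$$

If $\|z\|\le\omega s$, then $r=O(\omega)$ along the segment from $\theta$ to $\theta'$. The claim follows from the bound on $\nabla\eta$ in Lemma A.2.

Suppose instead that $\|z\|>\omega s$. By (B.2) and $s\le\omega^2$, we have $\eta=2/R+O(\omega^2)$, and likewise for $\eta'$. Furthermore,

$$
R'-R=\langle u'-u,(H(p)-\bar R)(u'+u)\rangle+O(\|p'-p\|)=O(\omega\|u'-u\|+\|z\|).
$$

Since $s\|u'-u\|\le2\|n'-n\|\le C\|z\|$, we get $s|\eta'-\eta|\le C\omega\|z\|+C\omega^2s$. This proves (B.3).

Now write

$$
z^+=z-\eta'\bigl(\nabla\mathcal L(\theta')-\nabla\mathcal L(\theta)\bigr)-(\eta'-\eta)\nabla\mathcal L(\theta).
$$

Both points are within $C\omega$ of $\bar p$. So (B.3) gives $\|z^+-Gz\|\le C_1\omega\|z\|$ for a constant $C_1$.

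*Step 3: an expanding cone.* Since $\varepsilon_k\ge A\omega$, we have $\|G\|\ge1+c(A-C)\omega$. The symmetric matrix $G$ has at most $d$ singular values. For $A$ large, there are therefore numbers $1\le g_-<g_+\le\|G\|$ with $g_+-g_-=(4C_1+1)\omega$ and no singular value strictly between them.

Let $P$ project onto the eigenvectors of $G$ whose eigenvalue has modulus at least $g_+$. These correspond to eigenvalues of $\bar H$ above $\bar R$. If $\|Pz\|\ge\|(I-P)z\|$, then

$$
\|Pz^+\|\ge(g_+-2C_1\omega)\|Pz\|,\qquad\|(I-P)z^+\|\le(g_-+2C_1\omega)\|Pz\|.
$$

So this cone is invariant, and in it $\|Pz\|$ grows by a factor of at least $1+\omega$ per step. At time $(B-1)k$ we have $\|z\|\le C\omega\le1$. Hence either $z_{2k}$ is outside the cone or $\|Pz_{2k}\|\le t$. ∎

**Lemma B.2 (Without stalls, the error is small).** *There is $c_1>0$ with the following property. Let a trajectory as in Theorem 3.3 satisfy $p_i\in K$ up to time $T\le\infty$. Let $k_1\ge1/\omega$ and $B_k\ge4$ be integers. Suppose that, for all $k_1\le k\le T$,*

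$$
s_k\le\omega^2,\qquad\sum_{i=k}^{\min(B_kk,T)}s_i^2\le c_1\omega,
$$

*and that the trajectory is not $(\omega,B_k)$-stalled at $k$ when $B_kk\le T$. Put $k_{l+1}=B_{k_l}k_l$ and $l_\star=\lceil C/\omega\rceil$. Then $\varepsilon_i\le(A+1)\omega$ for $k_{l_\star}\le i\le T$.*

*Proof.* By (A.2) and (A.4), we can choose $c_1$ so that, between any two times in a window $[k,\min(B_kk,T)]$:

- $p$ moves by at most $\omega$;
- $\lambda_1(p)$ changes by at most $\omega/4$;
- $R$ decreases by at most $\omega/4$.

Thus $\varepsilon_i\le\varepsilon_k+\omega/2$ throughout the window.

Suppose $B_kk\le T$ and $\varepsilon_k\ge A\omega$. Since there is no stall, some $R_i$ in the window exceeds $R_k+\omega$. Then $R_{B_kk}\ge R_k+3\omega/4$, and so $\varepsilon_{B_kk}\le\varepsilon_k-\omega/2$. Hence, for complete windows,

$$
\varepsilon_{k_{l+1}}\le\max\{\varepsilon_{k_l}-\omega/2,\ (A+\tfrac12)\omega\}.
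$$

The claim follows because $\varepsilon_{k_1}\le C$. ∎

## Appendix C. Dynamics under the cluster condition

Let $K'\subseteq K$ satisfy the cluster condition with index $j$. Constants, and the required smallness of $\omega$, may now depend on $K'$.

### C.1. Domination

Let $\Pi_+(p)$ and $\Pi_-(p)$ be the spectral projectors for $\lambda_1,\dots,\lambda_j$ and for $\lambda_{j+1},\dots,\lambda_m$. They are Lipschitz near $K'$.

Put $\gamma=\beta\lambda_j-1$. Since $\beta\ge2/\lambda_1$ and $\lambda_j+\lambda_m>\lambda_1$, we have $\beta(\lambda_j+\lambda_i)>2$ for all $i\le m$. Together with $\lambda_j>\lambda_{j+1}$ and compactness, this gives $\vartheta\in(0,1)$ such that

$$
\gamma\ge c,\qquad\beta\lambda_i-1\ge\gamma\quad(i\le j),\qquad|1-\beta\lambda_i|\le\vartheta\gamma\quad(j<i\le m). \tag{C.1}
$$

Let $\psi\in[0,\pi/2]$ be the angle between $u$ and the range of $\Pi_+$. By (A.2) and (C.1),

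$$
\psi^+\le\arctan(\vartheta\tan\psi)+Cs. \tag{C.2}
$$

The first term on the right is increasing in $\psi$, is smaller than $\psi$ on $(0,\pi/2)$, and has slope $\vartheta$ at $0$. Consider a localized trajectory with $p_k\in K'$ eventually. Since $s_k=O(k^{-1/2})$, it satisfies

$$
\text{either }\ \psi_k\to\pi/2\quad\text{or}\quad\psi_k=O(k^{-1/2}), \tag{C.3}
$$

with a constant depending on the trajectory.

**Lemma C.1.** *Let $p\in K'$ and let $u$ lie in the range of $\Pi_+$ or of $\Pi_-$. Then $D=D(p,u)$ commutes with both projectors, and:*

1. *If $\Pi_+u=u$, then $\|Dz\|\ge\gamma\|z\|$ on $\ker\Pi_-$, and $\|Dz\|\le\vartheta\gamma\|z\|$ on the range of $\Pi_-$.*
2. *If $\Pi_-u=u$, then $\gamma\ge1/\vartheta$. Moreover, $\|Dz\|\ge\gamma\|z\|$ on the range of $\Pi_+$, and $\|Dz\|\le\vartheta\gamma\|z\|$ on $\ker\Pi_+$.*

*Proof.* The vector $w$ lies in the same spectral block as $u$. So $D$ is block diagonal. It is the identity on $T_p\mathcal M$, and $\|Dz\|=\|Wz\|$ for all $z$. On the normal block not containing $u$, we have $W=I-\beta H$ and (C.1) applies.

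On the block containing $u$, the matrix $W$ is a positive rank-one perturbation of $I-\beta H$, whose eigenvalues there are below $1$. Since $Wu=u$, interlacing places all other eigenvalues of $W$ on this block between the extreme eigenvalues of $I-\beta H$ on it.

It remains to compare the eigenvalue $1$ with $\gamma$. In case 1, $\beta\le2/\lambda_j$, so $\gamma\le1$. In case 2, $\beta\ge2/\lambda_{j+1}$, so $\vartheta\gamma\ge\beta\lambda_{j+1}-1\ge1$. ∎

Fix a small constant $\nu>0$. Cut each shell $\{2^{-l-1}<s\le2^{-l}\}$ into *cells* by a grid of cubes of diameter $\nu2^{-l-1}$. Two points of a cell differ by at most $\nu s$.

Suppose $p\in K'$, $s\le\nu$, $\kappa s\le1$ and $\|z\|\le\nu s$, and let $\tilde u$ be a unit normal vector within $\nu$ of $u$. Lemma A.2 gives

$$
F_\kappa(\theta+z)-F_\kappa(\theta)=D(p,\tilde u)z+O(\nu\|z\|). \tag{C.4}
$$

When two trajectories are compared below, projectors are evaluated along the first. They change by $O(s^2)$ per step, which is absorbed in the error in (C.4).

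### C.2. Two measure estimates

Fix an admissible schedule and a starting time $k_0$.

**Lemma C.2.** *The points $\theta_{k_0}$ whose trajectories satisfy $p_i\in K'$, $0<s_i\le\nu$, $\kappa_is_i\le1$ and $\cos\psi_i\le\nu^2$ for all $i\ge k_0$ form a null set.*

*Proof.* Suppose two distinct such points lie in one cell and their difference satisfies $\|(I-\Pi_+)z\|\le\|\Pi_+z\|$. By (C.4) and Lemma C.1(2), this cone is preserved while $\|z_i\|\le\nu s_i$. During that time $\|\Pi_+z_i\|$ grows by a factor of at least $1/\vartheta-C\nu>1$ per step.

So there is a first $i$ with $\|z_i\|>\nu s_i$. At that time $\|z_i\|\le C\nu s_i$ and $\|\Pi_+z_i\|\ge\nu s_i/2$. On the other hand, writing $z_i=(p_i'-p_i)+n_i'-n_i$ gives

$$
\|\Pi_+z_i\|\le C\bigl(\|z_i\|^2+\nu^2s_i+s_i\|z_i\|\bigr)\le C\nu^2s_i.
$$

This is a contradiction for small $\nu$.

Now slice a cell that meets the set by affine spaces parallel to the range of $\Pi_+$ at one of its points. Each slice meets the set at most once. The set is Borel, so Fubini's theorem applies. ∎

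Call $\theta_i$ *tame* if $p_i\in K'$, $0<s_i\le\nu$, $\kappa_is_i\le1$ and $\psi_i\le\nu$.

**Proposition C.3.** *There is a constant $C_2$ with the following property. Let $B=\lceil C_2/\omega\rceil$ and $k\ge\max(k_0,1/\omega)$. In any cell, the points $\theta_{k_0}$ whose trajectories are tame at times $k_0,\dots,2k$ and $(\omega,B)$-stalled at $k$ have volume at most $e^{-k}$.*

*Proof.* The image of a cell containing a tame point has diameter at most $C\nu s$, and its distance from $\mathcal M$ is comparable to $s$. It therefore meets at most $C$ cells. So there are at most $C^k$ possible sequences of cells up to time $2k$. Fix one such sequence and one label.

Let $q=d-m+j$. Slice the initial cell by $q$-dimensional affine spaces parallel to $\ker\Pi_-$ at one of its tame points. Fix one slice, and consider two of the trajectories starting in it. Their difference starts in the cone

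$$
\|\Pi_-z\|\le\tfrac15\|(I-\Pi_-)z\|.
$$

They share a cell at every time. So (C.4) and Lemma C.1(1) give, within the cone,

$$
\|(I-\Pi_-)z^+\|\ge(\gamma-C\nu)\|(I-\Pi_-)z\|,\qquad\|\Pi_-z^+\|\le(\tfrac15\vartheta\gamma+C\nu)\|(I-\Pi_-)z\|.
$$

For small $\nu$ the cone is invariant, and

$$
\|z_{k_0}\|\le C^k\|z_{2k}\|. \tag{C.5}
$$

Take $P$ and $t$ from Lemma B.1. Tameness gives $R_{2k}\ge\lambda_j(p_{2k})\cos^2\nu$. For small $\nu$ and $\omega$, it follows that $\bar R>\lambda_{j+1}(\bar p)$, so $P\le\Pi_+(\bar p)$. Thus $P_0=I-P-\Pi_-(\bar p)$ is a projector of rank at most $q-1$.

For $z=z_{2k}$, the cone condition gives $\|\Pi_-(\bar p)z\|\le\|z\|/4$. By (B.1),

$$
\|z\|\le2\|(I-P)z\|+t\le2\|P_0z\|+\tfrac12\|z\|+t,\qquad\text{so}\qquad\|z\|\le4\|P_0z\|+2t.
$$

Group the trajectories according to the grid cube of side $t$ that contains $P_0\theta_{2k}$. There are at most $Ct^{1-q}$ groups. Each has diameter at most $Ct$ at time $2k$, and hence at most $C^kt$ at time $k_0$ by (C.5). Their total $q$-dimensional volume is at most $C^kt$, after enlarging $C$.

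Integrate over slices, and sum over sequences of cells and labels. The volume is at most $C^k(1+\omega)^{-(B-3)k}$, which is at most $e^{-k}$ for $C_2$ large. ∎

**Corollary C.4.** *Suppose that no $\kappa_k$ lies in $\mathcal E$, and fix a small $\omega$. Almost every localized trajectory with $p_k\in K'$ eventually has $\psi_k=O(k^{-1/2})$ and is $(\omega,\lceil C_2/\omega\rceil)$-stalled only finitely often.*

*Proof.* Null sets at any time $k_0$ pull back to null sets at time $0$. So Lemma C.2, applied for every $k_0$, excludes the first alternative in (C.3). The remaining trajectories are eventually tame. Apply Proposition C.3 and the Borel–Cantelli lemma to each of the countably many pairs of a time $k_0$ and a cell, and pull back again. ∎

### C.3. Proofs of Theorems 3.4 and 3.5(b)

*Theorem 3.4(1).* Let $\omega=C_3\log\kappa/\kappa$ and $B=\lceil C_2/\omega\rceil$. For large $\kappa$ we have $B\le\kappa$. With $C_3$ large, (A.5) then bounds every window sum by $c_1\omega$. Corollary C.4 and Lemma B.2 give $\limsup\varepsilon_k\le(A+1)\omega$. The remaining bounded range of $\kappa$ is covered by enlarging $C'$, since $\varepsilon_k\le\max_K\lambda_1$.

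*Theorem 3.4(2).* The limit set is compact. So $p_k$ eventually lies in one of the sets $\{p\in K:\lambda_1-\lambda_2\ge1/N\}$, $N\in\mathbb N$, each of which satisfies the cluster condition with $j=1$. By Corollary C.4, $u_k$ is within $O(k^{-1/2})$ of a unit top eigenvector. Hence

$$
h_k\zeta_k=s_k^2\bigl(\nabla^{\mathcal M}\log\lambda_1(p_k)+O(k^{-1/2})\bigr),
$$

and (2) gives (1).

*Theorem 3.4(3).* Let $p_k\to p_\infty$, and let $a$ lie outside the spectrum of $H(p_\infty)$. The residual $r_k$ is at least the distance from $R_k$ to the spectrum of $H(p_k)$. By (A.4), at late times $R_k$ increases whenever it is near $a$, and its downward steps tend to zero. So it crosses $a$ downward only finitely often. Such levels are dense, so $R_k$ and $\varepsilon_k$ converge.

If $\lim\varepsilon_k>0$, then for every small $\omega$ the trajectory is stalled at all large $k$. Cover $K$ by the relative interiors of finitely many compact subsets satisfying the cluster condition. Corollary C.4, applied to these subsets with $1/\omega\in\mathbb N$, shows that such trajectories start in a null set. Thus $\varepsilon_k\to0$. Criticality of $p_\infty$ is proved after (E.1) below.

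*Theorem 3.5(b).* Here $\mathcal E=\emptyset$. For fixed $\omega$ and $B=\lceil C_2/\omega\rceil$, the window sums in (A.5) tend to zero. Corollary C.4 and Lemma B.2 give $\limsup\varepsilon_k\le(A+1)\omega$. Let $\omega\to0$ along a sequence. ∎

## Appendix D. Increasing damping with no spectral condition

Use the schedule of Theorem 3.5(a), and let $\mathbb P$ be its law.

**Proposition D.1.** *There is a constant $C_4$ with the following property. Fix a small $\omega$ and put $B_k=\lceil C_4\log k/\omega\rceil$. For all large $k$ and every Borel set $U\subseteq\{p\in K,\ k^{-2}\le s\le\rho\}$,*

$$
(\mathrm{vol}\otimes\mathbb P)\bigl\{\theta_0\in U,\ p_0,\dots,p_k\in K,\ (\omega,B_k)\text{-stalled at }k\bigr\}\le2k^{-2}\,\mathrm{vol}(U)+e^{-k}.
$$

*Proof.* By (2), $s_i\ge k^{-3}$ for $i\le2k$, as long as the base points remain in $K$. Given the past, $x=\kappa_i\mathcal L(\theta_i)$ is uniform on a subinterval of $[0,1]$ of length $\mathcal L(\theta_i)\ge ck^{-6}$. By (A.7), for a large constant $N$,

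$$
\mathbb P\bigl(|J_{\kappa_i}(\theta_i)|<k^{-N}\mid\text{past}\bigr)\le Ck^{6-cN}\le k^{-3}.
$$

A union bound over $i<2k$ accounts for the first term.

Now fix the schedule. Every remaining trajectory satisfies, for $i<2k$,

$$
\theta_i\in V_i=\{p\in K,\ k^{-3}\le s\le s_\star/2,\ \kappa_is\le1,\ |J_{\kappa_i}|\ge k^{-N}\}.
$$

On $V_i$ the smallest singular value of $DF_{\kappa_i}$ is at least $ck^{-N}$. Within distance $ck^{-3}$ of $V_i$ we have $\|D^2F_{\kappa_i}\|\le Ck^3$. So $F_{\kappa_i}$ is injective on balls of radius $ck^{-N-3}$ centered in $V_i$, and $k^C$ such balls cover $V_i$. Changing variables on each ball gives

$$
\mathrm{vol}(V_i\cap F_{\kappa_i}^{-1}E)\le k^C\,\mathrm{vol}(E)\quad\text{for every Borel set }E.
$$

For each label, the closure of the set of stalled positions $\theta_{2k}$ satisfies (B.1). Its sections parallel to the range of $P$ have diameter at most $t$, so its volume is at most $Ct$. Sum over labels and pull back $2k$ times. The resulting volume is at most

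$$
k^{Ck}(1+\omega)^{-(B_k-3)k},
$$

which is at most $e^{-k}$ for $C_4$ large. ∎

*Proof of Theorem 3.5(a).* Fix $\omega$, and exhaust the initial points by sets $U$ on which $s$ is bounded below. By Proposition D.1, Borel–Cantelli and Fubini, almost surely almost every localized trajectory stalls only finitely often.

Since $\log B_k=\log\log k+O_\omega(1)$ and $\underline\kappa_k/\log\log k\to\infty$, the window sums in (A.5) tend to zero. Lemma B.2 gives $\limsup\varepsilon_k\le(A+1)\omega$. Let $\omega\to0$ along a sequence. ∎

## Appendix E. Limit points and localization

### E.1. A Lyapunov function

Let $f=\log\lambda_1$, and let $\mu$ be at least the constant in (3). On $K_+$ define

$$
\phi(p)=\min_{q\in K_+}\bigl\{f(q)+\mu\|q-p\|^2\bigr\},\qquad\Gamma=f-\phi,\qquad Z=\{p\in K:\Gamma(p)=0\}.
$$

Both $f$ and $\phi$ are Lipschitz, and $0\le\Gamma\le C/\mu$. The set $Z$ is compact. Its points are critical, since $f(q)\ge f(p)-\mu\|q-p\|^2$ for $p\in Z$ and $q$ near $p$.

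Let $q$ attain the minimum at $p_k\in K$. By (3), $\langle\zeta_k,q-p_k\rangle\le-\Gamma(p_k)+C\varepsilon_k$. Use the same $q$ as a competitor at $p_{k+1}$ and apply (2). This gives

$$
\phi(p_{k+1})\le\phi(p_k)-2\mu h_k\bigl(\Gamma(p_k)-C\varepsilon_k-Cs_k\bigr). \tag{E.1}
$$

If $p_k\to p_\infty$ and $\varepsilon_k\to0$, then $\sum h_k=\infty$ forces $\Gamma(p_\infty)=0$. This completes the proof of Theorem 3.4(3).

**Lemma E.1.** *If $\mathcal L\in C^\infty$, then $\phi(Z)$ is null. For each $a\notin\phi(Z)$ there is $\varepsilon_a>0$ such that*

$$
p_k\in K,\quad\phi(p_k)\le a,\quad\varepsilon_k+s_k\le\varepsilon_a\qquad\Longrightarrow\qquad\phi(p_{k+1})\le a. \tag{E.2}
$$

*Proof.* Let $p\in Z$. By Danskin's formula, the directional derivative of $\lambda_1$ along $\xi\in T_p\mathcal M$ is the maximum of $\nabla^3\mathcal L(p)[v,v,\xi]$ over unit top eigenvectors $v$. It is nonnegative for every $\xi$. Separation and Carathéodory's theorem give unit top eigenvectors $v_1,\dots,v_d$ and convex weights $\alpha_i$ with

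$$
\sum_i\alpha_i\,\Pi_{T_p\mathcal M}\nabla^3\mathcal L(p)[v_i,v_i]=0.
$$

Let $V$ have columns $\sqrt{\alpha_i}\,v_i$. Then $(p,V)$ is a critical point of the smooth function $\operatorname{tr}(V^TH(p)V)$ on $\mathcal M\times\{\|V\|_F=1\}$, with value $\lambda_1(p)$. By Sard's theorem these values form a null set. Since $\phi=\log\lambda_1$ on $Z$, the set $\phi(Z)$ is null.

If $a\notin\phi(Z)$, then $\Gamma$ has a positive lower bound on the part of $K$ where $\phi$ is close to $a$. There (E.1) makes $\phi$ decrease when $\varepsilon_a$ is small. From farther below $a$, a step of length $O(s_k^2)$ cannot reach $a$. ∎

### E.2. Proof of Theorem 3.6(1)

Choose $\gamma_0>0$ with $\Gamma\ge2\gamma_0$ on $\{p\in K:\operatorname{dist}(p,Z)\ge\delta/2\}$. Take $\bar\varepsilon$ small enough that eventually $C(\varepsilon_k+s_k)\le\gamma_0$.

Suppose $\operatorname{dist}(p_k,Z)\ge\delta$ at a late time. Each step has length $O(h_i)$, so the distance stays above $\delta/2$ until the sum of the $h_i$ reaches $c\delta$. By (E.1), $\phi$ drops during this episode by at least $\Delta=2\mu\gamma_0c\delta$.

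Choose finitely many levels outside $\phi(Z)$ that meet every open subinterval of $[\min_K\phi,\max_K\phi]$ of length $\Delta$. Take $\bar\varepsilon<\varepsilon_a$ for each of these levels $a$. Every episode crosses one of them downward, and by (E.2) none is crossed upward at late times. So there are only finitely many disjoint episodes, and $\limsup\operatorname{dist}(p_k,Z)\le\delta$.

If $\varepsilon_k\to0$, this holds for every $\delta$. So all limit points lie in $Z$, and $\Gamma(p_k)\to0$. Moreover, (E.2) eventually applies to each level in a dense set, so $\phi(p_k)$ converges. Hence $f(p_k)$ converges. ∎

### E.3. Proof of Theorem 3.6(2)

Let $3\delta=\log\Lambda-f(p_\circ)$, and take $\mu$ so large that $\Gamma\le\delta$. Choose $a\in(f(p_\circ),f(p_\circ)+\delta)$ outside $\phi(Z)$. Fix a small $\omega$ with $(A+1)\omega<\varepsilon_a$.

For random damping, take $B_k$ from Proposition D.1. For fixed damping, take $B_k=B$ from Proposition C.3, and take $\kappa$ so large that $C\log B/\kappa\le c_1\omega$. Put $k_1=\lceil1/\sigma\rceil$.

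We claim that, with probability tending to one, no stall occurs at a time $k\ge k_1$ before the trajectory leaves $K$.

*Random damping.* The event $s_0<\sigma^2$ has probability tending to zero. Off this event, Proposition D.1 bounds the probability of a stall by

$$
\sum_{k\ge k_1}\bigl(2k^{-2}+C\sigma^{-d}e^{-k}\bigr)\to0.
$$

*Fixed damping.* Let $H=H(p_\circ)$. As $\sigma\to0$, the maps $y\mapsto(F_\kappa(p_\circ+\sigma y)-p_\circ)/\sigma$ converge in $C^1$, on compact sets disjoint from $T_{p_\circ}\mathcal M$, to

$$
F^\circ(y)=y-2\frac{\langle y,Hy\rangle}{\|Hy\|^2}Hy.
$$

This map preserves the normal length. Its Jacobian is nonzero almost everywhere by the proof of Lemma A.3. By (C.1), its iterates send $\psi$ to zero whenever $\Pi_+y\ne0$.

Given $\delta'>0$, we can therefore choose $k_0$ and a compact subset $Y$ of the unit ball, of relative volume at least $1-\delta'$, with these properties. The set $Y$ is disjoint from $T_{p_\circ}\mathcal M$, the map $(F^\circ)^{k_0}$ has nonzero Jacobian on $Y$, and it sends $Y$ into $\{\psi<\nu/2\}$.

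By compactness and $C^1$ convergence, for small $\sigma$ the rescaled map $F_\kappa^{k_0}$ has bounded multiplicity on $Y$ and Jacobian bounded away from zero there. So, on the event $\theta_0\in p_\circ+\sigma Y$, the law of $\theta_{k_0}$ has density $O_{\delta'}(\sigma^{-d})$ and is carried by $O_{\delta'}(1)$ cells.

By (C.2), these trajectories remain tame while their base points are in $K$. Proposition C.3 bounds the probability of a stall by $\delta'+O_{\delta'}(\sigma^{-d}e^{-1/\sigma})$. This proves the claim.

*Conclusion.* On the event of the claim, Lemma B.2 applies up to the exit time when $\sigma$ is small. Its time $k_{l_\star}$ is at most $\sigma^{-1}$ times a power of $\log(1/\sigma)$. Until then $p_k$ moves by $O(\sigma^2k_{l_\star})=o(1)$, so $p_k\in K$ and $\phi(p_k)\le a$.

From then on, Lemma B.2 and (E.2) keep $\phi(p_k)\le a$, and hence $f(p_k)\le\log\Lambda-\delta$. A geodesic ball of fixed radius around such a point lies in $\{\lambda_1\le\Lambda\}$, and therefore in $K$. So the next step cannot leave $K$. ∎

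## Appendix F. Proof of Theorem 3.7

### F.1. The loss

Choose a smooth $2\pi$-periodic function $g_0$ with $|g_0|\le1/10$, with $g_0'<0$ on $[-1,\pi)$, and with $g_0'>0$ on $(\pi,\pi+1]$. Choose $\alpha\in(0,1/5]$ so that $g_0(\varphi+\pi)<g_0(\varphi)$ for $|\varphi|\le5\alpha$.

Let $\chi$ be a smooth periodic function with values in $[0,1]$. Modulo $2\pi$, let it be supported in $\pi+(2\alpha,5\alpha)$ and equal to $1$ on $\pi+[3\alpha,4\alpha]$. Define

$$
g(\varphi)=(1-\chi(\varphi))\,g_0(\varphi)+\chi(\varphi)\bigl(g_0(\varphi-\pi)-\log2\bigr).
$$

Then $g=g_0$ on $[-1,\pi+2\alpha]$, and $|g(\varphi+\pi)-g(\varphi)|\le\log2$ everywhere.

Use polar coordinates $(\varrho,\varphi)$ for $p\in\mathbb R^2$. For $\varrho\ge1/2$, set

$$
\log a(p)=g(\varphi)+(\varrho-1)^2,\qquad\log b(p)=g(\varphi+\pi)+(\varrho-1)^2.
$$

Extend both expressions to $\mathbb R^2$ by multiplying them by a common radial cutoff with values in $[0,1]$ that vanishes near the origin. The loss is

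$$
\mathcal L(p,x,y)=\tfrac12\bigl(a(p)x^2+b(p)y^2\bigr).
$$

It is invariant under $(p,x,y)\mapsto(-p,y,x)$ and satisfies $\lambda_1\le2\lambda_2$. Let $K=\{|\varrho-1|\le1/4\}$. On $K$,

$$
a/2\le b<a\quad\text{for }|\varphi|\le5\alpha,\qquad b=a/2\quad\text{for }\varphi\in[3\alpha,4\alpha]. \tag{F.1}
$$

### F.2. The dynamics

Here $\eta=\beta+O(\kappa s^2)$, and the update is exactly

$$
x^+=(1-\eta a)x,\qquad y^+=(1-\eta b)y,\qquad p^+=p-\tfrac\eta2\bigl(ax^2\nabla\log a+by^2\nabla\log b\bigr).
$$

Its radial part is $\varrho^+-1=(1-2\eta\mathcal L)(\varrho-1)+O(s^4)$. So for small $s_0$, every trajectory with $p_0\in K$ is localized, and $\varrho_k\to1$. By Lemma A.3, almost every such trajectory has $x_ky_k\ne0$ for all $k$. We consider only these.

Put $t=|y/x|$. For $t\le1$,

$$
\varphi^+-\varphi=-s^2\varrho^{-2}g'(\varphi)+O(s^2t^2+s^3). \tag{F.2}
$$

For $|\varphi|\le5\alpha$, (F.1) gives $0\le\beta b-1<\beta a-1$. Hence, for small $s$, each step there multiplies $t$ by at most some fixed $\vartheta<1$. By symmetry, each step with $|\varphi-\pi|\le5\alpha$ multiplies $t$ by at least $1/\vartheta$.

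**Claim.** *Suppose $|\varphi_{k_0}|\le\alpha$, $t_{k_0}\le1$, and $\sigma=s_{k_0}$ is sufficiently small in terms of the schedule. Then the trajectory advances by half a turn and reaches a state with $|\varphi-\pi|\le\alpha$ and $t\ge1$.*

*Proof.* By (2), $k_0\le C\sigma^{-2}$, and for $k\ge k_0$,

$$
s_k^{-2}\asymp\sigma^{-2}+\sum_{k_0\le i<k}\kappa_i.
$$

Let $N=\lceil\sigma^{-2}\sqrt{\log(1/\sigma)}\rceil$ and $\hat\kappa=\max_{k\le k_0+N}\kappa_k$. The hypothesis on the schedule gives $\hat\kappa=o(\log\log(1/\sigma))$. Therefore

$$
\sum_{k_0\le k<k_0+N}s_k^2\ge\frac c{\hat\kappa}\log(1+\hat\kappa\sigma^2N)\longrightarrow\infty\qquad\text{as }\sigma\to0. \tag{F.3}
$$

After $O(\log(1/\sigma))$ steps we have $t\le\sigma$, and $\varphi$ has moved by $o(1)$. As long as $t\le\sigma$ and $-2\alpha\le\varphi\le\pi-\alpha/2$, (F.2) shows that $\varphi$ increases by between $cs^2$ and $Cs^2$ per step. The ratio $t$ keeps decreasing until $\varphi$ passes $4\alpha$.

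Crossing $[3\alpha,4\alpha]$ takes at least $c\sigma^{-2}$ steps. There $b=a/2$, so $|1-\eta b|=O(t^2+\hat\kappa\sigma^2)$, while $|1-\eta a|=1+o(1)$. Each of these steps thus multiplies $t$ by at most $\sigma$.

Any later step with $t\le\sigma$ multiplies $t$ by at most $4$, since $\eta=2/a+o(1)$ and $b\le2a$. Now

$$
\sigma^{c\sigma^{-2}}\,4^N\le1
$$

for small $\sigma$. So $t\le\sigma$ persists until time $k_0+N$. By (F.3), $\varphi$ reaches $\pi-\alpha/2$ before then. At that moment $R=a+o(1)$ while $\lambda_1=b\ge a+c$, so $\varepsilon\ge c/2$.

From that moment, $t$ is positive and grows geometrically as long as $|\varphi-\pi|\le\alpha$. Until it first reaches $1$, we thus have $\sum t_k^2\le C$, and the errors in (F.2) sum to $O(\sigma)$. The main term in (F.2) does not increase $|\varphi-\pi|$, because $g'$ changes sign from negative to positive at $\pi$. Hence $|\varphi-\pi|\le\alpha/2+O(\sigma)\le\alpha$ up to and including the first time $t\ge1$. ∎

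Start from the open set where $|\varrho_0-1|<1/4$, $|\varphi_0|<\alpha$, $|y_0|<|x_0|$, and $s_0$ is small. Since $s_k\le Cs_0$, the claim and its symmetric counterpart apply alternately forever.

So $p_k$ winds around the origin infinitely often, with vanishing steps and $\varrho_k\to1$. Its limit set is the whole unit circle. Also $\limsup\varepsilon_k$ has a positive lower bound independent of the schedule. At $\varphi=0$ the eigenvalue $\lambda_1=a$ is simple and $g'(0)\ne0$, so this limit point is not critical. ∎
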